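\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rq}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\oo}{\mathbf{0}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\gv}{\gamma_{\mathrm{V}}}

\begin{document}
\title{Attainable rates of spatial diversification for losses driven by max-stable random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order of asymptotic spatial homogeneity measures how fast an insurer diversifies by enlarging its territory. For powers of weakly dependent max-stable fields on the plane, variance, value-at-risk and expected shortfall have orders $-2$, $-1$ and $-1$. We determine which negative orders are possible for an arbitrary stationary and ergodic max-stable field on $\R^d$. The cost is a power $\beta$ of the positive part of the wind speed, with $\beta\xi<1/2$ where $\xi$ is the shape parameter, or belongs to a wider class of monotone damage functions. When the orders exist, they do not depend on the power, and value-at-risk has the order of expected shortfall at all confidence levels but at most one. The orders $-\gamma$ of expected shortfall and $-\gv$ of variance satisfy $\gamma\leq d/2$ and $d\gamma/(d-\gamma)\leq\gv\leq2\gamma$, and every such pair is attained. We also give non-asymptotic comparisons between the losses for different powers, with constants depending neither on the region nor on the dependence structure.

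\medskip
\noindent\textbf{Key words:} Convex order; Expected shortfall; Long-range dependence; Powers of max-stable random fields; Spatial diversification; Value-at-risk; Wind damage.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60E15; 60F05; 60G60; 60G70; 91G70.
\end{abstract}

\section{Introduction}

A single windstorm can damage buildings in several countries. An insurer that extends its portfolio geographically therefore adds risks which depend on those it already holds, and it needs to know how fast the capital required per unit of area decreases.

The spatial risk measures of \citet{K17,K19} formalize this question. A risk measure is asymptotically spatially homogeneous of order $-\gamma$ if its value for the mean loss over a region dilated by $\lambda$ approaches its limit like $\lambda^{-\gamma}$. \citet{K18} applies this notion to wind, taking as cost a power $\beta$ of a max-stable field on $\R^2$; the powers found in practice range from $2$ to $12$. For Brown--Resnick fields with a power variogram, he obtains the orders $-2$, $-1$ and $-1$ for variance, value-at-risk (VaR) and expected shortfall (ES). He also observes numerically that the correlation of the costs hardly changes with $\beta$. These orders, like those in \citet{K17,K19}, come from central limit theorems under weak dependence \citep{KDR}.

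We ask what the orders can be when the max-stable field is arbitrary. Can they change with the power? Can VaR, which ignores the rarest storms, diversify faster than ES? Does the order of the variance determine the other two? For stationary and ergodic fields on $\R^d$, and powers of the positive part of the wind speed with finite variance, the three answers are negative, up to one exceptional confidence level for VaR. The possible orders $-\gamma<0$ of ES and $-\gv<0$ of variance are exactly those satisfying
\begin{equation}\label{lens}
0<\gamma\leq\frac d2,\qquad \frac{d\gamma}{d-\gamma}\leq\gv\leq2\gamma .
\end{equation}
The orders found by Koch form the corner $\gamma=d/2$, $\gv=d$ of this region. The main step is to show that a power-law bound on the distance between two quantiles of the loss, valid for all large cubes, already bounds the variance and the ES at every level.

Some points of \eqref{lens} have known counterparts. \citet{OR} compute the variance of exceedance counts for max-stable series with long memory. Random grain models with heavy-tailed sizes have stable or Gaussian scaling limits \citep{Kaj}. \citet{Sur} and \citet{BDS} obtain stable limits for nonlinear functions of such models, including the Boolean model; in our terms these lie on the curve $\gv=d\gamma/(d-\gamma)$. That the standard deviation can exceed the typical fluctuation by a power of $\lambda$ is also known for other infinitely divisible processes \citep{GLT}. Our examples are thinned random grain models and are analysed along the same lines. To our knowledge, the restrictions valid for all ergodic max-stable fields, and hence the classification, are new.

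Section \ref{S2} describes the model. Section \ref{S3} compares the losses for different powers on a fixed region. Section \ref{S4} proves the classification (Theorems \ref{Tnec} and \ref{Tex}), and Section \ref{S5} concludes. Vectors are in bold, $\nu$ is the Lebesgue measure, $\I$ denotes an indicator and $t_+=\max\{t,0\}$. We write $f\asymp g$ if $f/g$ stays between two positive constants as $\lambda\to\infty$. For centred random variables, $X_1\cx X_2$ denotes the convex order, i.e., $\E(X_1-t)_+\leq\E(X_2-t)_+$ for all $t\in\R$.

\section{Spatial risk measures and cost field model}\label{S2}

\subsection{Cost field model}

Throughout, $Z$ is a measurable simple max-stable field on $\R^d$, given by its spectral representation \citep{dH,WS}
\begin{equation}\label{spec}
Z(\x)=\sup_{i\geq1}U_iY_i(\x).
\end{equation}
The $U_i$ form a Poisson process on $(0,\infty)$ with intensity $u^{-2}\dd u$, and the $Y_i$ are independent copies of a jointly measurable field $Y\geq0$ with $\E Y(\x)=1$. The margins have distribution function $F(z)=e^{-1/z}$. We call the functions $\varphi=U_iY_i$ storms. They form a Poisson process $\Phi$ whose intensity $\Lambda$ satisfies
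\begin{equation}\label{hom}
\Lambda(\varphi(\x)>1)=1,\qquad \int G(\varphi/z)\,\dd\Lambda=\frac1z\int G(\varphi)\,\dd\Lambda\quad(G\geq0,\ z>0).
\end{equation}
We put $\chi(\x,\y)=\Lambda(\varphi(\x)>1,\varphi(\y)>1)$, so that $2-\chi$ is the extremal coefficient function. The standard facts on Poisson processes used below can be found in \citet{LP}.

The cost field is $D(Z)$. We say that the damage function $D:(0,\infty)\to\R$ is \emph{admissible} if it is continuous and non-decreasing, if $D(z)<\sup D$ for all $z$, and if
\[
J(D)=\int_0^\infty\sqrt{F(z)(1-F(z))}\,\dd D(z)<\infty .
\]
The last condition holds if $D(Z(\oo))$ has a finite moment of some order larger than $2$.

For wind speeds with generalized extreme-value parameters $\eta\in\R$, $\tau>0$ and $\xi\in\R$, we take
\[
D_\beta=V^\beta,\qquad V(z)=\big(\eta+\tau(z^\xi-1)/\xi\big)_+,\qquad\beta>0,
\]
where $(z^\xi-1)/\xi$ means $\log z$ if $\xi=0$. If $\xi<0$, the maximal speed $w=\eta-\tau/\xi$ is assumed to be positive. Then $D_\beta$ is admissible whenever $\beta\xi<1/2$. This is the model of \citet{K18}, except that negative speeds are set to zero so that even powers are monotone. For the values $\eta=30$, $\tau=3$, $\xi=-0.2$ used there, a negative speed has probability $e^{-243}$.

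\subsection{Spatial risk measures and asymptotic spatial homogeneity}

Let $\mathcal A$ be the class of compact subsets of $\R^d$ with positive measure, and $\mathcal A_c$ the subclass of convex ones. With $\mu_D=\E D(Z(\oo))$, the normalized loss and its centred version are
\[
L_D(A)=\frac1{\nu(A)}\int_AD(Z(\x))\,\dd\x,\qquad S_D(A)=L_D(A)-\mu_D,\qquad A\in\mathcal A .
\]
Their laws depend only on the finite-dimensional distributions of $Z$ \citep[Theorem 1]{K19}. For $\alpha\in(0,1)$, let $\VaR_\alpha$ be the lower $\alpha$-quantile and $\ES_\alpha=(1-\alpha)^{-1}\int_\alpha^1\VaR_u\,\dd u$. We study
\[
\mathcal R_2(A,D)=\mathrm{Var}(L_D(A)),\quad \mathcal R_{3,\alpha}(A,D)=\VaR_\alpha(L_D(A)),\quad \mathcal R_{4,\alpha}(A,D)=\ES_\alpha(L_D(A)).
\]
Let $\lambda A$ be the image of $A$ under the dilation of ratio $\lambda$ about its barycentre. A spatial risk measure $\mathcal R$ is asymptotically spatially homogeneous of order $-\gamma$, or \emph{has order $-\gamma$}, if for all $A\in\mathcal A_c$
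\[
\mathcal R(\lambda A)=K_1(A)+K_2(A)\lambda^{-\gamma}+o(\lambda^{-\gamma})\quad(\lambda\to\infty),\qquad K_2(A)\neq0 .
\]
We always take $\gamma>0$, since the case $\gamma=0$ only expresses convergence.

For a centred integrable $X$ and $\underline\alpha=\min\{\alpha,1-\alpha\}$, we have
\begin{equation}\label{elem}
\underline\alpha\,|\VaR_\alpha(X)|\leq\E|X|,\qquad \frac{\underline\alpha}2\,\E|X|\leq(1-\alpha)\ES_\alpha(X)\leq\frac12\,\E|X| .
\end{equation}
The first bound is Markov's inequality. The others hold because $\alpha\mapsto(1-\alpha)\ES_\alpha(X)$ is concave, vanishes at $0$ and $1$, and has maximum $\E|X|/2$.

\section{Influence of the power on a fixed region}\label{S3}

Stationarity is not needed in this section.

\subsection{Comparison in the convex order}

We first show that a convex ordering at one site passes to every region. \citet{CW} proved this for finite sums of risks that are stochastically increasing in each of them. We check that property by isolating the largest storm at a site, as in \citet{DE}, and give a direct argument.

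\begin{Lem}\label{Ltrans}
Let $D$ and $D'$ be non-decreasing, with $D(Z(\oo))$ and $D'(Z(\oo))$ integrable. If $D(Z(\oo))-\mu_D\cx D'(Z(\oo))-\mu_{D'}$, then $S_D(A)\cx S_{D'}(A)$ for all $A\in\mathcal A$.
\end{Lem}

\begin{proof}
Let $f=(D'-\mu_{D'})-(D-\mu_D)$. The convex order between centred variables amounts to the ordering of ES at all levels. Hence the assumption is equivalent to
\begin{equation}\label{tail}
\E\big[f(Z(\oo))\,\I\{Z(\oo)>z\}\big]\geq0,\qquad z\geq0 .
\end{equation}
Fix $\x$. By the change of variable $u\mapsto uY(\x)$, the storms with $\varphi(\x)>0$ can be written $\tilde Y_j/\Gamma_j$, $j\geq1$. Here the $\Gamma_j$ are the arrival times of a unit-rate Poisson process, and the $\tilde Y_j$ are independent with the law of $Y/Y(\x)$ under $Y(\x)\,\dd\Pb$. We have $Z(\x)=1/\Gamma_1$. Moreover, $\Gamma_1$ is independent of the differences $\Gamma_j-\Gamma_1$, the $\tilde Y_j$ and the storms vanishing at $\x$. When the latter are fixed, the whole field is non-decreasing in $Z(\x)$.

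Consequently, for $t\in\R$, $\Pb(S_D(A)>t\mid Z(\x))=g_\x(Z(\x))$ for some non-decreasing $g_\x$ with values in $[0,1]$. Almost everywhere, $g_\x$ is a mixture of the indicators appearing in \eqref{tail}. Therefore
\begin{align*}
\E(S_{D'}(A)-t)_+-\E(S_D(A)-t)_+&\geq\E\big[(S_{D'}(A)-S_D(A))\,\I\{S_D(A)>t\}\big]\\
&=\frac1{\nu(A)}\int_A\E\big[f(Z(\x))\,g_\x(Z(\x))\big]\,\dd\x\geq0 .\qedhere
\end{align*}
\end{proof}

We write $S_\beta$ and $\mu_\beta$ when $D=D_\beta$.

\begin{Th}\label{Tcx}
Let $0<\beta'<\beta$ with $\beta\xi<1$. For every $Z$ and every $A\in\mathcal A$,
\[
k_-S_{\beta'}(A)\cx S_\beta(A),\qquad k_-=\frac{\mu_\beta}{\mu_{\beta'}} .
\]
If $\xi<0$, then also
\[
S_\beta(A)\cx k_+S_{\beta'}(A),\qquad k_+=\frac{w^\beta-\mu_\beta}{w^{\beta'}-\mu_{\beta'}} .
\]
If $\xi<0$ and $Z$ is continuous in probability, these are the best constants valid for all $A\in\mathcal A$.
\end{Th}

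\begin{proof}
Let $W=V(Z(\oo))$ and
\[
f_-(y)=\frac{y^\beta}{\mu_\beta}-\frac{y^{\beta'}}{\mu_{\beta'}}\quad(y\geq0),\qquad
f_+(y)=\frac{y^{\beta'}-\mu_{\beta'}}{w^{\beta'}-\mu_{\beta'}}-\frac{y^\beta-\mu_\beta}{w^\beta-\mu_\beta}\quad(0\leq y\leq w).
\]
As functions of $y^{\beta'}$, $f_-$ is convex and $f_+$ is concave. Since $f_-(0)=f_+(w)=0$, each is first non-positive and then non-negative. As $\E f_\pm(W)=0$, the functions $f_\pm\circ V$ satisfy \eqref{tail}, and Lemma \ref{Ltrans} gives both orderings.

If $Z$ is continuous in probability and $A$ shrinks to $\{\oo\}$, then $L_{D_\beta}(A)\to W^\beta$ in $L^1$. For $\xi<0$, the support of $W$ is $[0,w]$. Hence $\ES_\alpha(W^\beta-\mu_\beta)/\ES_\alpha(W^{\beta'}-\mu_{\beta'})$ tends to $k_-$ as $\alpha\to0$ and to $k_+$ as $\alpha\to1$, which proves the last claim.
\end{proof}

For $\eta=30$, $\tau=3$ and $\xi=-0.2$, we have $w=45$, $\mu_2\approx985.1$ and $\mu_3\approx31392$. Passing from the square to the cube thus multiplies the standard deviation, and the excess of ES over the mean, by a factor between $31.8$ and $57.5$. This holds for every max-stable field, region and confidence level.

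\subsection{Size of the fluctuations}

The fraction of $A$ on which a storm exceeds the level $1$ is
\[
a_A(\varphi)=\nu(\{\x\in A:\varphi(\x)>1\})/\nu(A)\in[0,1].
\]
By Fubini's theorem, $\int a_A\,\dd\Lambda=1$ and
\[
\bar\chi(A):=\int a_A^2\,\dd\Lambda=\frac1{\nu(A)^2}\int_A\int_A\chi(\x,\y)\,\dd\x\,\dd\y>0 .
\]
Let
\[
\psi(t)=\min\{t,t^2\},\qquad\Psi_A(s)=\int\psi(a_A/s)\,\dd\Lambda,\quad s>0 .
\]
The function $s\mapsto s\Psi_A(s)$ is positive, continuous and non-increasing, and it tends to $1$ as $s\to0$. Hence there is a unique $\sigma(A)\in(0,1]$ such that $\Psi_A(\sigma(A))=1$, and
\begin{equation}\label{sig}
\sigma(A)\leq s\max\{1,\Psi_A(s)\}\quad(s>0),\qquad\sigma(A)^2\leq\bar\chi(A).
\end{equation}
\citet{MR} use a scale of this form to estimate the $L^1$ norm of an infinitely divisible variable. We show that it plays the same role for the loss, although the loss is not additive in the storms.

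\begin{Lem}\label{Ldec}
Let $D$ be admissible, $A\in\mathcal A$ and $s>0$. Then $S_D(A)=X_1+X_2$, where $X_1$ and $X_2$ are centred and
\[
\E X_1^2\leq J(D)^2\int a_A^2\,\I\{a_A\leq s\}\,\dd\Lambda,\qquad\E|X_2|\leq2J(D)\int a_A\,\I\{a_A>s\}\,\dd\Lambda .
\]
\end{Lem}

\begin{proof}
Fix $z>0$ and put $t=1/z$. Call a storm small if $a_A(\varphi/z)\leq s$, and large otherwise. Let $I_1(\x)$, respectively $I_2(\x)$, indicate that no small, respectively no large, storm exceeds $z$ at $\x$. These fields are independent and their means satisfy $p_1(\x)p_2(\x)=e^{-t}$. We have
\[
\I\{Z\leq z\}-F(z)=(I_1-p_1)p_2+I_1(I_2-p_2).
\]
Let $\chi_s(\x,\y)=\Lambda(\varphi(\x)>1,\varphi(\y)>1,a_A\leq s)\leq1$. By \eqref{hom} and convexity, the covariance function of the first term is
\[
e^{-2t}\big(e^{t\chi_s(\x,\y)}-1\big)\leq F(z)(1-F(z))\,\chi_s(\x,\y).
\]
The absolute value of the second term has mean
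\[
2p_1(\x)p_2(\x)(1-p_2(\x))\leq2te^{-t}\Lambda(\varphi(\x)>1,a_A>s),
\]
and $te^{-t}\leq\sqrt{F(z)(1-F(z))}$ because $t^2\leq e^t-1$. Now
\[
D(Z(\x))-\mu_D=-\int_0^\infty\big(\I\{Z(\x)\leq z\}-F(z)\big)\,\dd D(z).
\]
We define $X_1$ and $X_2$ by averaging the two terms over $A$ and integrating against $-\dd D(z)$. Minkowski's inequality gives the bounds.
\end{proof}

For admissible $D$, let $\Delta(D)=\E[D(Z(\oo))\mid Z(\oo)>1]-\E[D(Z(\oo))\mid Z(\oo)\leq1]$, which is positive.

\begin{Th}\label{Tsize}
For every $Z$, every admissible $D$ and every $A\in\mathcal A$,
\[
e^{-2}\Delta(D)^2\,\bar\chi(A)\leq\mathcal R_2(A,D)\leq J(D)^2\,\bar\chi(A),\qquad
\tfrac17\Delta(D)\,\sigma(A)\leq\E|S_D(A)|\leq3J(D)\,\sigma(A).
\]
\end{Th}

\begin{proof}
The upper bounds follow from Lemma \ref{Ldec} with $s=1$ and $s=\sigma(A)$.

For the lower bounds, let $D^*=\Delta(D)\,\I_{(1,\infty)}$. The variable $D^*(Z(\oo))-\mu_{D^*}$ is the conditional expectation of $D(Z(\oo))-\mu_D$ given $\I\{Z(\oo)>1\}$. By Jensen's inequality and Lemma \ref{Ltrans},
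\[
-\Delta(D)\,S\cx S_D(A),\qquad\text{where}\quad S=\frac1{\nu(A)}\int_A\big(\I\{Z(\x)\leq1\}-e^{-1}\big)\,\dd\x .
\]
The integrand has covariance $e^{-2}(e^\chi-1)\geq e^{-2}\chi$, which gives the bound on the variance.

It remains to show that $\E|S|\geq\sigma(A)/7$. Let $g=\min\{a_A/\sigma(A),1\}$, which is $\Lambda$-integrable, and $N=\sum_{\varphi\in\Phi}g(\varphi)$. Since $\int g^2\,\dd\Lambda\leq\Psi_A(\sigma(A))=1$,
\[
|\E e^{iN}|=\exp\Big(-\int(1-\cos g)\,\dd\Lambda\Big)\geq e^{-1/2}.
\]
The generating functional of $\Phi$ also gives
\[
\E\big[e^{iN}(\I\{Z(\x)\leq1\}-e^{-1})\big]=e^{-1}\big(e^{\zeta(\x)}-1\big)\E e^{iN},\qquad\zeta(\x)=\int_{\{\varphi(\x)>1\}}(1-e^{ig})\,\dd\Lambda .
\]
Here $\operatorname{Re}\zeta(\x)\geq0$ and $-\operatorname{Im}\zeta(\x)=\int_{\{\varphi(\x)>1\}}\sin g\,\dd\Lambda\in[0,1]$. Using twice that $\sin t\geq t\sin1$ on $[0,1]$, we get
\[
-\operatorname{Im}\big(e^{\zeta(\x)}-1\big)\geq(\sin1)^2\int_{\{\varphi(\x)>1\}}g\,\dd\Lambda .
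\]
The average over $A$ of the last integral is $\int a_Ag\,\dd\Lambda=\sigma(A)$. Thus
\[
\E|S|\geq|\E[e^{iN}S]|\geq e^{-3/2}(\sin1)^2\sigma(A)\geq\sigma(A)/7 .\qedhere
\]
\end{proof}

By \eqref{elem}, the excess of ES over the mean is therefore comparable to $\sigma(A)$, with constants depending only on $D$ and $\alpha$. Neither $\sigma(A)$ nor $\bar\chi(A)$ involves the damage function.

\section{Orders of asymptotic spatial homogeneity}\label{S4}

\subsection{From value-at-risk to variance and expected shortfall}

The next lemma states that the loss cannot concentrate on a short interval if many storms contribute to it. It is an analogue of the Kolmogorov--Rogozin inequality. The proof iterates the perturbation method of \citet{Ch}.

\begin{Lem}\label{Lanti}
Let $D$ be admissible and $\varepsilon>0$. There is a finite $K=K(D,\varepsilon)$ with the following property. For every $Z$, $A\in\mathcal A$ and $s>0$ such that $\int\min\{a_A/s,1\}^2\,\dd\Lambda\geq K$, and every closed interval $I$ of length $s$, we have $\Pb(L_D(A)\in I)\leq\varepsilon$.
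\end{Lem}

\begin{proof}
Fix an integer $n\geq6/\varepsilon$. Choose $u$ with $1-F(u)\leq1/n$, and then $v>\max\{u,1\}$ with $D(v)>D(u)$. Put
\[
b(\varphi)=a_A(\varphi/v),\qquad g=\min\{b/s,1\},\qquad G=\int g^2\,\dd\Lambda,\qquad\theta=n^{-2}G^{-1/2}.
\]
By \eqref{hom}, $K/v\leq G<\infty$. Let $\Phi_1,\dots,\Phi_n$ be Poisson processes with the finite intensity $\theta g\,\dd\Lambda$, independent of each other and of $\Phi$. Let $L^{(j)}$ be the loss generated by the storms of $\Phi+\Phi_1+\dots+\Phi_j$, so that $L_D(A)=L^{(0)}\leq\dots\leq L^{(n)}$.

The law of $\Phi+\Phi_1+\dots+\Phi_j$ has density $\exp(-j\theta\int g\,\dd\Lambda)\prod_{\varphi}(1+j\theta g(\varphi))$ with respect to that of $\Phi$. The second moment of this density is $\exp(j^2\theta^2G)\leq\exp(n^{-2})$. Hence the two laws are within $1/n$ in total variation. By monotonicity,
\[
\sum_{j=0}^n\I\{L^{(j)}\in I\}\leq1+\sum_{j=1}^n\I\{L^{(j)}-L^{(j-1)}\leq s\}.
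\]
Let $p=\Pb(L^{(1)}-L^{(0)}\leq s)$. Taking expectations gives $(n+1)(\Pb(L^{(0)}\in I)-1/n)\leq1+n(p+1/n)$, so $\Pb(L^{(0)}\in I)\leq p+3/n$. It suffices to prove that $p\leq3/n$ for large $K$.

Let $B$ be the set of $\x\in A$ at which some storm of $\Phi_1$ exceeds $v$. Put $\rho=\min\{1,s/b\}$, so that $\rho b=sg$. For $\x\in A$,
\[
\I_B(\x)\geq\sum_{\varphi\in\Phi_1}\rho(\varphi)\,\I\{\varphi(\x)>v\}\Big(1-\sum_{\varphi'\in\Phi_1\setminus\{\varphi\}}\I\{\varphi'(\x)>v\}\Big),
\]
because the right-hand side is non-positive unless exactly one storm exceeds $v$ at $\x$. Averaging over $A$ gives
\[
\nu(B)/\nu(A)\geq s\sum_{\varphi\in\Phi_1}g(\varphi)-R,
\]
where $R\geq0$ is the contribution of the double sum. The Mecke formula yields $\E R\leq s\theta G\cdot\theta$. The sum $\sum_{\varphi\in\Phi_1}g(\varphi)$ has mean $\theta G$ and variance at most $\theta G$. By the inequalities of Chebyshev and Markov, $\nu(B)/\nu(A)\geq s\theta G/2$ except with probability at most $16/(\theta G)+4\theta$.

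The set $B$ is independent of $Z$. By Markov's inequality, $Z\leq u$ on at least half of $B$, except with probability at most $2/n$. Outside the two exceptional events,
\[
L^{(1)}-L^{(0)}\geq(D(v)-D(u))\,s\theta G/4 .
\]
Finally, $\theta G\geq n^{-2}\sqrt{K/v}$ and $\theta\leq n^{-2}\sqrt{v/K}$. Thus $p\leq3/n$ once $K$ exceeds a constant depending only on $n$ and $D$.
\end{proof}

From now on $Z$ is stationary. For $k\geq1$, $\int a_A^k\,\dd\Lambda$ is the average over $A^k$ of $\Lambda(\varphi(\x_1)>1,\dots,\varphi(\x_k)>1)$. By inclusion--exclusion, the latter is determined by the law of $(Z(\x_1),\dots,Z(\x_k))$. These moments determine the distribution of $a_A$ under $\Lambda$ on $(0,1]$, which is therefore unchanged when $A$ is translated.

Let $Q_\lambda=[0,\lambda]^d$. We write $a_\lambda$, $\Psi_\lambda$, $\sigma_\lambda$ and $\bar\chi_\lambda$ for the quantities attached to $Q_\lambda$. Any $A\in\mathcal A$ lies in a translate of $Q_\ell$ for some $\ell\geq1$. With $m=\ell^d/\nu(A)$, it follows that
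\begin{equation}\label{cube}
\bar\chi(\lambda A)\leq m^2\bar\chi_{\ell\lambda},\qquad\Psi_{\lambda A}(ms)\leq\Psi_{\ell\lambda}(s).
\end{equation}
If $Z$ is ergodic, the mean ergodic theorem and Theorem \ref{Tsize} give $\bar\chi_\lambda\to0$. This is the only consequence of ergodicity that we use. By \eqref{elem} and \eqref{cube}, it implies that $K_1=0$ for the variance and $K_1=\mu_D$ for VaR and ES, whenever they have an order.

\begin{Lem}\label{Lscale}
Let $Z$ be stationary and $H_\lambda(s)=\int(a_\lambda-s)_+\,\dd\Lambda$. For all $\lambda,s>0$ and all integers $k\geq1$,
\begin{align}
H_\lambda(s)&\leq H_{2\lambda}(s)+2^ds\,\Lambda(a_\lambda>s),\label{sc1}\\
\Psi_\lambda(k^d\sigma_{k\lambda})&\leq k^{-d},\label{sc2}\\
\bar\chi_\lambda&\leq\max\{\sigma_{k\lambda},\,k^d\sigma_{k\lambda}^2\}.\label{sc3}
\end{align}
\end{Lem}

\begin{proof}
Divide $Q_{k\lambda}$ into $k^d$ translates of $Q_\lambda$, and let $a^{(j)}$ be the fraction attached to the $j$-th one. Then $a_{k\lambda}=k^{-d}\sum_ja^{(j)}$. For $k=2$ we have
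\[
2^{-d}\sum_j(a^{(j)}-s)_+\leq(a_{2\lambda}-s)_++s\,\I\{\max_ja^{(j)}>s\}.
\]
Indeed, the left-hand side is at most $a_{2\lambda}$, and it vanishes when the indicator does. Integration gives \eqref{sc1}.

Since $\psi(t)/t$ is non-decreasing, $\psi$ is superadditive. Hence $1=\Psi_{k\lambda}(\sigma_{k\lambda})\geq k^d\Psi_\lambda(k^d\sigma_{k\lambda})$, which is \eqref{sc2}. Finally, $\psi(a/r)\geq a^2/\max\{r,r^2\}$ for $a\in[0,1]$ and $r>0$. Taking $r=k^d\sigma_{k\lambda}$ and using \eqref{sc2}, we obtain \eqref{sc3}.
\end{proof}

The idea behind the next theorem is that a type of storm which is too rare to affect VaR on one cube is common on a much larger cube, where VaR detects it.

\begin{Th}\label{Tquant}
Let $Z$ be stationary and ergodic, $D$ admissible and $\gamma>0$. Assume that, for some $0<\alpha_1<\alpha_2<1$,
\[
\mathcal R_{3,\alpha_2}(Q_\lambda,D)-\mathcal R_{3,\alpha_1}(Q_\lambda,D)=O(\lambda^{-\gamma}),\qquad\lambda\to\infty .
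\]
Then $\gamma\leq d/2$. Moreover, for every admissible $D'$ and every $A\in\mathcal A$, there is a finite $M$ such that, for all $\lambda\geq1$ and $\alpha\in(0,1)$,
\[
\mathcal R_2(\lambda A,D')\leq M\lambda^{-d\gamma/(d-\gamma)},\qquad
\mathcal R_{4,\alpha}(\lambda A,D')-\mu_{D'}\leq M\lambda^{-\gamma}(1-\alpha)^{\gamma/d-1}.
\]
\end{Th}

\begin{proof}
For some $M_0$ and all large $\lambda$, a closed interval of length $s_\lambda=M_0\lambda^{-\gamma}$ contains $L_D(Q_\lambda)$ with probability at least $\alpha_2-\alpha_1$. Lemma \ref{Lanti} with $\varepsilon=(\alpha_2-\alpha_1)/2$ shows that, for these $\lambda$,
\begin{equation}\label{count}
\Lambda(a_\lambda>s_\lambda)\leq\int\min\{a_\lambda/s_\lambda,1\}^2\,\dd\Lambda\leq K .
\end{equation}
Since $H_{2\lambda}$ is non-increasing and $s_{2\lambda}\leq s_\lambda$, \eqref{sc1} gives $H_\lambda(s_\lambda)\leq H_{2\lambda}(s_{2\lambda})+2^dKs_\lambda$. We iterate this inequality $j$ times. By \eqref{count} and the Cauchy--Schwarz inequality, the remaining term satisfies
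\[
H_{2^j\lambda}(s_{2^j\lambda})\leq(K\bar\chi_{2^j\lambda})^{1/2}\to0,\qquad j\to\infty .
\]
Hence $H_\lambda(s_\lambda)\leq2^dKs_\lambda/(1-2^{-\gamma})$. As $\psi(t)=\min\{t,1\}^2+(t-1)_+$, it follows that $\Psi_\lambda(s_\lambda)$ is bounded for large $\lambda$. By \eqref{sig} and $\sigma_\lambda\leq1$, there is $M_1$ such that
\begin{equation}\label{sigb}
\sigma_\lambda\leq M_1\lambda^{-\gamma},\qquad\lambda\geq1 .
\end{equation}

If $\gamma>d/2$, letting $k\to\infty$ in \eqref{sc3} would give $\bar\chi_1=0$, which is impossible. Thus $\gamma\leq d/2$. Taking $k=\lceil\lambda^{\gamma/(d-\gamma)}\rceil$ in \eqref{sc3}, we get $\bar\chi_\lambda\leq\max\{M_1,2^dM_1^2\}\lambda^{-d\gamma/(d-\gamma)}$. The bound on the variance follows from \eqref{cube} and Theorem \ref{Tsize}.

For ES, let $k=\lceil(1-\alpha)^{-1/d}\rceil$ and $s=mk^d\sigma_{k\ell\lambda}$. By \eqref{cube} and \eqref{sc2}, $\Psi_{\lambda A}(s)\leq1-\alpha$. Lemma \ref{Ldec} and the subadditivity of ES yield
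\[
\ES_\alpha(S_{D'}(\lambda A))\leq\Big(\frac{\E X_1^2}{1-\alpha}\Big)^{1/2}+\frac{\E|X_2|}{2(1-\alpha)}\leq2J(D')\,s .
\]
We conclude using $s\leq mM_1k^{d-\gamma}\lambda^{-\gamma}$, which follows from \eqref{sigb}, and $k\leq2(1-\alpha)^{-1/d}$.
\end{proof}

\begin{Rq}
Ergodicity cannot be omitted. Let $D(z)=(\log z)_+$ and $Z=\max\{U,Z'\}/2$, where $Z'$ is a stationary simple max-stable field with finite range of dependence and $U$ is an independent standard Fr\'echet variable. The loss is at least that of $Z'/2$, with equality on $\{U\leq2\}$. Two quantiles at levels below $e^{-1/2}$ therefore differ by $O(\lambda^{-d/2})$. However, $\chi\geq1/2$, so the variance does not tend to $0$.
\end{Rq}

\subsection{Restrictions on the orders}

\begin{Th}\label{Tnec}
Let $Z$ be stationary and ergodic, and let $D$ and $D'$ be admissible.
\begin{enumerate}
\item If $\mathcal R_2(\cdot,D)$ has order $-\gv$, then $\mathcal R_2(\lambda A,D')\asymp\lambda^{-\gv}$ for all $A\in\mathcal A_c$. If $\mathcal R_{4,\alpha}(\cdot,D)$ has order $-\gamma$ for one $\alpha$, then $\mathcal R_{4,\alpha'}(\lambda A,D')-\mu_{D'}\asymp\lambda^{-\gamma}$ for all $\alpha'\in(0,1)$ and $A\in\mathcal A_c$. In particular, these orders, when they exist, depend neither on the damage function nor on the level.
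\item If $\mathcal R_{4,\alpha}(\cdot,D)$ has order $-\gamma$ for one $\alpha$, there is at most one level $u$ at which $\mathcal R_{3,u}(\cdot,D')$ has an order different from $-\gamma$. Conversely, if $\mathcal R_{3,u}(\cdot,D)$ has order $-\gamma$ for almost all $u$, then $\mathcal R_{4,\alpha}(\cdot,D)$ has order $-\gamma$ for all $\alpha$.
\item If $\mathcal R_{4,\alpha}(\cdot,D)$ has order $-\gamma$ for one $\alpha$ and $\mathcal R_2(\cdot,D')$ has order $-\gv$, then \eqref{lens} holds.
\end{enumerate}
\end{Th}

\begin{proof}
1. This follows from Theorem \ref{Tsize} and \eqref{elem}.

2. By Point 1 and \eqref{elem}, $\VaR_u(S_{D'}(Q_\lambda))=O(\lambda^{-\gamma})$ for each $u$. An order of VaR different from $-\gamma$ is therefore smaller than $-\gamma$. If this happened at two levels, the assumption of Theorem \ref{Tquant} would hold for $D'$ with an exponent larger than $\gamma$. The resulting bound on ES would contradict its order.

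For the converse, Theorem \ref{Tquant} applies with exponent $\gamma$. Fix $A\in\mathcal A_c$ and $\alpha$, and let $X_\lambda=\lambda^\gamma S_D(\lambda A)$, $\lambda\geq1$. By that theorem and \eqref{elem}, $\E|X_\lambda|$ is bounded and, for $u\in[\alpha,1)$,
\[
-\E|X_\lambda|/\underline\alpha\leq\VaR_u(X_\lambda)\leq\ES_u(X_\lambda)\leq M(1-u)^{\gamma/d-1}.
\]
Since $\VaR_u(X_\lambda)$ converges for almost all $u$, dominated convergence shows that $\ES_\alpha(X_\lambda)$ has a finite limit. The limits of the quantiles are non-zero, so \eqref{elem} shows that $\liminf\E|X_\lambda|>0$ and that the limit of $\ES_\alpha(X_\lambda)$ is positive.

3. By \eqref{elem}, the assumption of Theorem \ref{Tquant} holds. This gives $\gamma\leq d/2$ and $\gv\geq d\gamma/(d-\gamma)$. By Theorem \ref{Tsize}, $\sigma_\lambda\asymp\lambda^{-\gamma}$ and $\bar\chi_\lambda\asymp\lambda^{-\gv}$. Hence \eqref{sig} gives $\gv\leq2\gamma$.
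\end{proof}

\subsection{Attainability}

We now show that there is no further restriction. The storms in our examples have a random radius, and a large storm may hit only a small proportion of the sites within that radius.

\begin{Th}\label{Tex}
Let $(\gamma,\gv)$ satisfy \eqref{lens}. There are a stationary and ergodic max-stable field $Z$ and a level $\alpha_0\in(0,1)$ such that, for every admissible $D$, the measure $\mathcal R_2(\cdot,D)$ has order $-\gv$, $\mathcal R_{3,\alpha}(\cdot,D)$ has order $-\gamma$ for all $\alpha\neq\alpha_0$, and $\mathcal R_{4,\alpha}(\cdot,D)$ has order $-\gamma$ for all $\alpha$.
\end{Th}

\begin{proof}
Besides the claim on the variance, we show that for every $A\in\mathcal A_c$
\begin{equation}\label{lim}
\lambda^\gamma S_D(\lambda A)\overset d\to K(A,D)\,X,\qquad K(A,D)>0,
\end{equation}
where $X$ has a positive density on $\R$ and its law depends neither on $A$ nor on $D$. The quantile function of $X$ is then continuous and vanishes at a single level $\alpha_0$. This gives the claim on VaR, and Theorem \ref{Tnec}, Point 2, gives the claim on ES. By stationarity, we may assume that $A$ has barycentre $\oo$. Let $B(\cc,r)$ be the ball with centre $\cc$ and radius $r$, $\omega_d=\nu(B(\oo,1))$ and $C=D(Z)$.

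Suppose first that $\gamma=d/2$, so that $\gv=d$. We take the tube model, whose storms are $u\,\I_{B(\cc,1)}$ with intensity $\omega_d^{-1}u^{-2}\dd u\,\dd\cc$. The covariance function of $C$ is non-negative, bounded and compactly supported, and it is positive near $\oo$; see \eqref{hoef} below. Hence the variance has order $-d$. The integrals of $C$ over the unit lattice cubes form a stationary, square-integrable and finitely dependent field. The cubes meeting the boundary of $\lambda A$ contribute a term with variance $O(\lambda^{d-1})$ to $\int_{\lambda A}C$. The classical central limit theorem for finitely dependent fields thus gives \eqref{lim} with $X$ standard Gaussian. In the rest of the proof, $\gamma<d/2$, so that $\gamma<\gv<d$.

\medskip
\emph{Step 1: the field.} If $\gv=2\gamma$, let
\[
\kappa=d-2\gamma/3,\qquad\delta=4\gamma/3 .
\]
If $\gv<2\gamma$, let
\[
q=\frac d{d-\gamma}\in(1,2),\qquad\kappa=\frac{d(d-\gv)}{d-2\gamma}>d,\qquad\delta=d-\frac\kappa q=\frac{\gv(d-\gamma)-d\gamma}{d-2\gamma}.
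\]
In both cases $\kappa+\delta>d$ and $\kappa+2\delta-d=\gv$. Also $\delta\geq0$; in the second case this is exactly the lower bound on $\gv$ in \eqref{lens}.

For $r\geq1$, keep each cell $\mathbf j+[0,1)^d$, $\mathbf j\in\mathbb Z^d$, independently with probability $r^{-\delta}$. Shift the union of the kept cells by an independent uniform vector of $[0,1)^d$. Let $P_r$ be the law of the resulting stationary random set $\Xi$. Consider a Poisson process of points $(u,\cc,r,\Xi)$ with intensity
\[
c_0\,u^{-2}\dd u\;\dd\cc\;\I\{r\geq1\}r^{-\kappa-1}\dd r\;P_r(\dd\Xi),\qquad c_0=(\kappa+\delta-d)/\omega_d .
\]
Each point defines a storm equal to $u$ on $\cc+(B(\oo,r)\cap\Xi)$ and to $0$ elsewhere. The choice of $c_0$ gives \eqref{hom}. The supremum $Z$ of the storms is a mixed moving maxima field, so it is of the form \eqref{spec}, stationary and ergodic.

Write $\chi(\x)=\chi(\oo,\x)$ and
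\[
\chi_0(\x)=c_0\int_1^\infty r^{-2\delta}\,\nu(B(\oo,r)\cap B(\x,r))\,r^{-\kappa-1}\dd r\leq1 .
\]
Two points at distance larger than $\sqrt d$ lie in different cells. By scaling, there is thus $c_1\in(0,\infty)$ such that
\begin{equation}\label{chi}
\chi(\x)=\chi_0(\x)=c_1\|\x\|^{-\gv},\qquad\|\x\|>\max\{2,\sqrt d\}.
\end{equation}

\medskip
\emph{Step 2: the variance.} Each storm is constant on its support, so Hoeffding's covariance formula reads
\begin{equation}\label{hoef}
\mathrm{Cov}(C(\oo),C(\x))=\iint F(z)F(z')\big(e^{\chi(\x)/\max\{z,z'\}}-1\big)\,\dd D(z)\,\dd D(z').
\end{equation}
Let $h(u)=\E(D(u)-C(\oo))_+=\int_0^uF\,\dd D$. By Fubini's theorem, $\int_0^\infty h(u)u^{-2}\dd u=\int F(z)z^{-1}\dd D(z)\leq J(D)$, and
\[
0<v_D:=\int_0^\infty h(u)^2u^{-2}\dd u=\iint\frac{F(z)F(z')}{\max\{z,z'\}}\,\dd D(z)\,\dd D(z')\leq\mathrm{Var}(C(\oo)).
\]
Since $0\leq e^{\chi t}-1-\chi t\leq\chi^2(e^t-1)$ for $t\geq0$ and $\chi\in[0,1]$,
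\begin{equation}\label{cov}
0\leq\mathrm{Cov}(C(\oo),C(\x))-v_D\chi(\x)\leq\chi(\x)^2\,\mathrm{Var}(C(\oo)).
\end{equation}
By \eqref{chi} and dominated convergence,
\[
\lambda^{\gv}\mathcal R_2(\lambda A,D)\to\Sigma:=\frac{v_Dc_1}{\nu(A)^2}\int_A\int_A\|\x-\y\|^{-\gv}\,\dd\x\,\dd\y\in(0,\infty).
\]

\medskip
\emph{Step 3: linearization.} Let $T(\x)$ be the sum of $h(u)r^{-\delta}\I\{\x\in B(\cc,r)\}$ over the Poisson points, minus its mean. Then $\mathrm{Cov}(T(\x),T(\y))=v_D\chi_0(\x-\y)$. Adding a storm increases $C(\x)$ on average by $h(u)$ if its support contains $\x$, and leaves $C(\x)$ unchanged otherwise. The Mecke formula therefore gives $\mathrm{Cov}(C(\x),T(\y))=v_D\chi_0(\x-\y)$ as well.

By \eqref{chi} and \eqref{cov}, the covariance function of $C-T$ is $O((1+\|\x\|)^{-2\gv})$. If $T_\lambda$ denotes the average of $T$ over $\lambda A$, we obtain
\[
\E\big(S_D(\lambda A)-T_\lambda\big)^2=O\big(\lambda^{-\min\{2\gv,d\}}\log\lambda\big)=o(\lambda^{-2\gamma}).
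\]
It suffices to prove \eqref{lim} for $T_\lambda$. The characteristic exponent of $\lambda^\gamma T_\lambda$ at $t\in\R$ is
\begin{equation}\label{cf}
c_0\int_1^\infty\!\!\int_{\R^d}\mathcal E\Big(t\lambda^\gamma r^{-\delta}\,\frac{\nu(B(\cc,r)\cap\lambda A)}{\nu(\lambda A)}\Big)\,\dd\cc\;r^{-\kappa-1}\dd r,
\end{equation}
where $\mathcal E(y)=\int_0^\infty(e^{iyh(u)}-1-iyh(u))\,u^{-2}\dd u$. Both $h$ and $h^2$ are integrable against $u^{-2}\dd u$. Hence $\mathcal E$ is Lipschitz, $|\mathcal E(y)|\leq M\psi(|y|)$ for some $M$, and $\mathcal E(y)\sim-v_Dy^2/2$ as $y\to0$.

\medskip
\emph{Step 4: the case $\gv=2\gamma$.} Let $\epsilon=\lambda^{-\gamma/3}$ and $k(\cc,r)=r^{-\delta}\nu(B(\cc,r)\cap A)/\nu(A)$. Replacing $(\cc,r)$ by $(\lambda\cc,\lambda r)$ turns \eqref{cf} into
\[
c_0\int_{1/\lambda}^\infty\int_{\R^d}\epsilon^{-2}\mathcal E\big(t\epsilon k(\cc,r)\big)\,\dd\cc\;r^{-\kappa-1}\dd r .
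\]
By Fubini's theorem and the scaling used in \eqref{chi}, $v_Dc_0\int_0^\infty\!\int k^2\,\dd\cc\;r^{-\kappa-1}\dd r=\Sigma$. Dominated convergence gives the limit $-\Sigma t^2/2$. Thus \eqref{lim} holds with $X$ standard Gaussian.

\medskip
\emph{Step 5: the case $\gv<2\gamma$.} Let $b=\lambda^{d/\kappa}$, so that $b=o(\lambda)$, $b^\kappa=\lambda^d$ and $b^{d-\delta}=\lambda^{d-\gamma}$. Replacing $(\cc,r)$ by $(\lambda\cc,br)$ turns \eqref{cf} into
\[
c_0\int_{1/b}^\infty\int_{\R^d}\mathcal E\big(y_r\,p_\lambda(\cc,r)\big)\,\dd\cc\;r^{-\kappa-1}\dd r,\qquad y_r=\frac{t\,\omega_d\,r^{\kappa/q}}{\nu(A)},
\]
where $p_\lambda(\cc,r)\in[0,1]$ is the proportion of $B(\cc,rb/\lambda)$ lying in $A$. For fixed $r$, the function $p_\lambda(\cdot,r)$ has integral $\nu(A)$ and converges to $\I_A$ in $L^1$. Since $\mathcal E$ is Lipschitz, the inner integral tends to $\nu(A)\mathcal E(y_r)$. Its modulus is at most $M\nu(A)\psi(|y_r|)$, which is integrable against $r^{-\kappa-1}\dd r$ on $(0,\infty)$ because $1<q<2$. Hence \eqref{cf} tends to $c_0\nu(A)\int_0^\infty\mathcal E(y_r)r^{-\kappa-1}\dd r$. After a change of variable, this equals
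\[
\frac{c_0\,q\,\omega_d^q}{\kappa\,\nu(A)^{q-1}}\int_0^\infty h(u)^qu^{-2}\dd u\ \int_0^\infty(e^{ity}-1-ity)\,y^{-q-1}\dd y .
\]
The first integral is positive and finite. The second is the characteristic exponent of a centred $q$-stable variable $X$, whose density is positive on $\R$ since $q>1$. This proves \eqref{lim}.
\end{proof}

\begin{Rq}
On the plane, a variance of order $-1$ is compatible with every order between $-2/3$ and $-1/2$ for VaR and ES. The bivariate laws of the corresponding fields are determined by $\chi$. By \eqref{chi}, they coincide at all large distances after a rescaling of space. Hence the bivariate laws at large distances do not determine the rate of diversification of VaR or ES.
\end{Rq}

\section{Conclusion}\label{S5}

For stationary and ergodic max-stable fields and admissible damage functions, the attainable rates of spatial diversification are described by \eqref{lens}. In the wind model with $\beta\xi<1/2$, uncertainty about the power affects the constants but not the orders. For $\xi<0$, Theorem \ref{Tcx} bounds this effect sharply. Replacing VaR by ES does not change the order either, except possibly at one level, whereas the standard deviation can decrease strictly more slowly than both.

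We have not shown that the existence of the limit $K_2$ for one power implies its existence for another; Theorem \ref{Tnec} gives two-sided bounds of the same order. Non-ergodic fields and the range $1/2\leq\beta\xi<1$, where ES is finite but the variance is not, also remain to be classified.

\end{document}
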